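\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=27mm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill\mbox{$\Box$}\par\medskip}

\numberwithin{equation}{section}
\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
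\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large A de Finetti theorem for continuously observed Heston models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications}: 60G09, 62B05, 60J50, 62M05, 91G70.}
\footnote{\textit{Key words and phrases}: Heston model, sufficient statistic, extremal family, Martin boundary.}

\begin{abstract}
We determine all laws that share the minimal sufficient statistics of the continuously observed Heston model. Each is a unique mixture of extreme laws, and these are of four kinds: subcritical Heston laws, critical Heston laws, and two explicit families of pinned laws, whose variance grows quadratically and exponentially, respectively. Supercritical Heston laws are not extreme, and we compute their decomposition. It follows that a process is a mixture of subcritical and critical Heston models if and only if it has these sufficient statistics and the time integral of its reciprocal variance diverges.
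\end{abstract}

\section{Introduction}

The Heston model is a standard model of stochastic volatility, and one of the few whose likelihood, for a continuous record, is explicit. It is given by
\begin{equation}\label{SDE}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
\dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\,\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{cases}
\end{equation}
with independent standard Wiener processes $W$ and $B$. We fix $\sigma_1,\sigma_2>0$, $\varrho\in(-1,1)$ and the initial value $(y_0,x_0)$, $y_0>0$. The unknown parameters are $a\geq\sigma_1^2/2$ and $b,\alpha,\beta\in\RR$. The model is called subcritical, critical or supercritical according as $b>0$, $b=0$ or $b<0$. The likelihood on $[0,T]$ depends on the path only through
\begin{equation}\label{stat}
\Bigl(Y_T,\ X_T,\ \int_0^TY_s\,\dd s,\ \int_0^T\frac{\dd s}{Y_s},\ \int_0^T\frac{\dd X_s}{Y_s}\Bigr).
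\end{equation}
In this paper we ask the converse question. \emph{Which processes have \eqref{stat} as a sufficient statistic for every $T$? Are they all Heston processes with random parameters?} For coin tossing and the number of heads, the affirmative answer is de Finetti's theorem.

Barczy and Pap \cite{BP} computed the maximum likelihood estimator (MLE) of $(a,b,\alpha,\beta)$ as a function of \eqref{stat} and found its limit laws. This extends work of Overbeck \cite{Ove} and of Ben Alaya and Kebaier \cite{BK} on the Cox--Ingersoll--Ross (CIR) process $Y$. In the supercritical case the estimators of $a$ and $\alpha$ turned out to have random limits. Benke and Pap \cite{BenP} described the local limit experiments. These results concern inference within the family \eqref{SDE}.

The reconstruction of a model from its sufficient statistics was developed by Freedman \cite{Fre}, Dynkin \cite{Dyn} and Lauritzen \cite{Lau}, among others. The general theory represents every admissible law as a mixture of extreme ones, but these have to be found case by case. K\"uchler and Lauritzen \cite{KL} treated processes with stationary independent increments, where exponential families appear. The family \eqref{SDE} is a curved exponential family in the sense of K\"uchler and S{\o}rensen \cite{KS}, and the increments of \eqref{stat} are not independent.

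Analytically, we are looking for minimal positive space-time harmonic functions of a five-dimensional hypoelliptic diffusion. For the heat equation they are exponentials, by a theorem of Widder \cite{Wid}. Kor\'anyi and Taylor \cite{KT} derived such separation of variables from the Harnack inequality. Kogoj, Pinchover and Polidoro \cite{KPP} extended the method to a class of hypoelliptic operators that are invariant on a Lie group. In our problem separation fails in three of the five translation invariant variables, and we can use the Harnack argument only for laws under which $Y$ keeps returning to a compact set. We know of no earlier solution of the problem, even for the CIR process alone.

Our main result is Theorem \ref{main}. Every law with the sufficient statistics \eqref{stat} is a unique mixture of the following extreme laws:
\begin{enumerate}
\item subcritical Heston laws;
\item critical Heston laws;
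\item a four-parameter family under which $Y_t/t^2$ has a positive limit;
\item a five-parameter family under which $Y_t$ grows exponentially.
\end{enumerate}
In the last two families $\int_0^\infty\dd s/Y_s$ is a finite constant, and we call these laws pinned. Their likelihoods are given in \eqref{pinned}. So the answer to our question is yes if $\int_0^\infty\dd s/Y_s=\infty$, and then the random parameter is the limit of the MLE (Corollary \ref{deF}). In general the answer is no. A supercritical Heston law is a mixture of laws of the fourth kind, indexed by $\int_0^\infty\dd s/Y_s$ and the limits of the two inconsistent estimators (Corollary \ref{super}). Laws of the third kind occur in no Heston model.

Section \ref{prel} contains preliminaries. In Section \ref{exist} we construct the pinned laws and recover the parameters from a path. We then classify the laws for three statistics of increasing size: a Bessel process with its clock in Section \ref{bessel}, the CIR statistic in Section \ref{cir}, and \eqref{stat} in Section \ref{heston}. The central step is Proposition \ref{sep}. The Appendix collects properties of the Hartman--Watson function.

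\section{Preliminaries}\label{prel}

We write $\RR_+=[0,\infty)$ and $\RR_{++}=(0,\infty)$. The centred normal density with variance $u$ is $\fn_u$, and $I_\nu$, $K_0$ are the modified Bessel functions. The letter $C$ denotes finite constants.

With $\kappa:=2/(\sigma_1\sigma_2\sqrt{1-\varrho^2})$, put
\begin{gather*}
R_t:=\frac{2\sqrt{Y_t}}{\sigma_1},\qquad
A_t:=\kappa\Bigl(X_t-x_0-\frac{\varrho\sigma_2}{\sigma_1}(Y_t-y_0)\Bigr),\qquad
\Theta_t:=\int_0^t\frac{\dd A_s}{R_s^2},\\
H_t:=\int_0^t\frac{\dd s}{R_s^2},\qquad S_t:=\int_0^tR_s^2\,\dd s,\qquad
\bC_t:=\begin{bmatrix}H_t&t\\t&S_t\end{bmatrix},\qquad r_0:=R_0,
\end{gather*}
and introduce the parameters
\[
\nu:=\frac{2a}{\sigma_1^2}-1\geq0,\quad \lambda:=\frac b2,\quad
\mu:=\kappa\Bigl(\alpha-\frac{\varrho\sigma_2}{\sigma_1}a\Bigr),\quad
\omega:=-\frac{\kappa\sigma_1^2}{4}\Bigl(\beta-\frac{\varrho\sigma_2}{\sigma_1}b\Bigr).
\]
By It\^o's formula, \eqref{SDE} becomes
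\[
\dd R_t=\Bigl(\frac{\nu+1/2}{R_t}-\lambda R_t\Bigr)\dd t+\dd W_t,\qquad
\dd A_t=(\mu+\omega R_t^2)\,\dd t+R_t\,\dd B_t,
\]
and \eqref{stat} is in one-to-one correspondence with $U_T$, where
\[
U_t:=(R_t,H_t,S_t,\Theta_t,A_t).
\]
We also use $V_t:=(R_t,H_t,S_t)$ and $V^\circ_t:=(R_t,H_t)$.

We realize $U$ on the space of continuous paths $(R,\Theta,A)$ in $\RR_{++}\times\RR^2$ starting at $(r_0,0,0)$. We realize $V$ and $V^\circ$ on the space of positive continuous paths $R$ starting at $r_0$. In both cases $(\cF_t)$ is the uncompleted natural filtration, so a non-negative martingale with mean one defines a law. Let $\PP_{\nu,\lambda,\mu,\omega}$ be the Heston law and $\PP_{\nu,\lambda}$ its $R$-marginal. When all parameters vanish we write $\PP$ for both. Under $\PP$, the process $R$ is a two-dimensional Bessel process, and $\PP_r$, $\EE_r$ refer to this process started at $r$. Put
\[
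\ell^\lambda_t:=\exp\Bigl\{\lambda t-\frac\lambda2(R_t^2-r_0^2)-\frac{\lambda^2}2S_t\Bigr\}.
\]
By Girsanov's theorem (compare \cite[Lemma 3.1]{BP}), the $\PP$-density of $\PP_{\nu,\lambda,\mu,\omega}$ on $\cF_t$ is
\begin{equation}\label{lik}
\ell^\lambda_t\Bigl(\frac{\ee^{\lambda t}R_t}{r_0}\Bigr)^{\nu}\ee^{-\nu^2H_t/2}\ \times\
\ee^{\omega A_t-\omega^2S_t/2}\,\ee^{\mu(\Theta_t-\omega t)-\mu^2H_t/2}.
\end{equation}
The part before $\times$ is the density of $\PP_{\nu,\lambda}$. The logarithm of \eqref{lik} is a polynomial in the parameters whose coefficients determine $U_t$, so $U_t$ is minimal sufficient. Girsanov's theorem also gives, for the Wiener measure $\WW_r$ started at $r$,
\begin{equation}\label{wiener}
\PP_r=\one\{R>0\text{ on }[0,t]\}\,(R_t/r)^{1/2}\ee^{H_t/8}\;\WW_r\qquad\text{on }\cF_t.
\end{equation}

\begin{Def}
Let $Z$ be one of $U$, $V$, $V^\circ$. A law $\QQ$ is compatible with $Z$, written $\QQ\in\cM(Z)$, if for every $t>0$ there is a Borel function $h_t$ with $\QQ=h_t(Z_t)\,\PP$ on $\cF_t$. Put $\cG_t:=\sigma(Z_s:s\geq t)$ and $\cT:=\bigcap_t\cG_t$. We denote by $\cM_0(Z)$ the set of compatible laws under which $\cT$ is trivial.
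\end{Def}

By the factorization theorem, a locally absolutely continuous law belongs to $\cM(U)$ exactly when \eqref{stat} remains sufficient, for every $T$, after this law is added to the Heston family.

Put $\Sigma_t:=(t,H_t,S_t)$. By the Cauchy--Schwarz inequality, for $t>0$ it lies almost surely in the open convex cone
\[
\cC:=\{(t,H,S)\in\RR_{++}^3:HS>t^2\}.
\]
Let $D:=\RR_{++}\times\cC$, and let $D_t$ be its slice at time $t$. For $v=(r,z)$ and $\zeta\in\RR^3$ we write $v+\zeta:=(r,z+\zeta)$. The unit vectors in the directions $t$ and $S$ are $e_t$ and $e_S$. The generator of $(R,\Sigma)$ is
\[
\cL:=\tfrac12\partial_r^2+\cL_0,\qquad \cL_0:=\tfrac1{2r}\partial_r+\partial_t+r^{-2}\partial_H+r^2\partial_S.
\]
The fields $\partial_r$, $[\partial_r,\cL_0]$, $[\partial_r,[\partial_r,\cL_0]]$ span the $(r,H,S)$-space everywhere. Hence, by H\"ormander's theorem \cite{Hor}, distributional solutions of $\cL u=0$ are smooth. Moreover, $V_t$ has under $\PP_r$ a density $p(r,r',z)$, $z=(t,H,S)$, which is smooth in all variables for $t>0$ and satisfies the backward equation; see Ichihara and Kunita \cite{IK}. By the closed graph theorem, for every compact subset $K$ of an open set $O$, the solutions of $\cL u=0$ in $O$ satisfy
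\begin{equation}\label{interior}
\sup_K|u|\leq C\,\|u\|_{L^1(O)}.
\end{equation}

\begin{Lem}\label{smooth}
{\rm(i)} We have $p(r,r',z)>0$ for all $r,r'>0$ and $z\in\cC$.

{\rm(ii)} If $\QQ\in\cM(V)$, then its density on $\cF_t$, $t>0$, is $h(R_t,\Sigma_t)$ for a smooth $h\geq0$ on $D$ with $\cL h=0$ and
\begin{equation}\label{mean}
h(r,z)=\EE_r\,h(R_s,z+\Sigma_s),\qquad (r,z)\in D,\ s\geq0.
\end{equation}

{\rm(iii)} For $\zeta\in\cC$ and compact $K\subset\RR_{++}$, we have $h(v+\zeta)\leq Ch(v)$ for all $v\in K\times\cC$.
\end{Lem}

\pf (i) Each $z\in\cC$ is a positive combination of two vectors of the form $(1,y^{-2},y^2)$. Approximate the corresponding step function by continuous paths with prescribed end points. By \eqref{wiener}, $D_t$ lies in the support of $(R_t,\Sigma_t)$, so $p(r,\cdot)$ is positive on a dense open subset of $D_t$. Time reversal gives $r\,p(r,r',z)=r'p(r',r,z)$. Hence $p(r,y,z')\,p(y,r',z-z')$ is positive for $(y,z')$ in a dense open subset of a neighbourhood of $(1,z/2)$ in $D_{t/2}$. By the Chapman--Kolmogorov equation and Fatou's lemma, its integral is at most $p(r,r',z)$.

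(ii) Fix $T$. For $t<T$ let $h(r,z):=\EE_r\,h_T(R_{T-t},H+H_{T-t},S+S_{T-t})$. This is a version of $h_t$ on each slice. Thus $\int_{D_t}h\,p(r_0,\cdot)=1$, and $h$ is locally integrable by (i). Truncating $h_T$ to bounded functions of compact support exhibits $h$ as an increasing limit of smooth solutions. By \eqref{interior} the convergence is locally uniform, so $h$ is a smooth solution. By continuity it does not depend on $T$, and \eqref{mean} follows.

(iii) Let $O$ be a relatively compact neighbourhood of $K\times\{\zeta\}$ in $D$. Integrating \eqref{mean} in $s$ and using (i), we get $\int_Oh(v+z)\,\dd v\leq Ch(r,z)$ for $r\in K$ and $z\in\cC$. Now apply \eqref{interior} to the solution $h(\cdot+z)$.
\proofend

For $v=(r,z)\in D$ with $h(v)>0$, let $\QQ^{v}$ be the law with $\PP_r$-densities $h(R_s,z+\Sigma_s)/h(v)$. Under $\QQ$, the conditional law of $R_{t+\cdot}$ given $\cF_t$ is $\QQ^{(R_t,\Sigma_t)}$.

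Next we recall a transformation used by Pitman and Yor \cite{PY82}.

\begin{Lem}\label{change}
Let $f\in C^3([0,T])$ with $f(0)=0$, $f'(0)=1$ and $f'>0$. Put $c:=-f''/(2f')$, $(\Psi_fR)_{f(t)}:=\sqrt{f'(t)}\,R_t$ and
\[
\rho^f_t:=\sqrt{f'(t)}\,\exp\Bigl\{\tfrac12c(t)R_t^2-\tfrac12c(0)R_0^2-\tfrac12\int_0^t(c'+c^2)R_s^2\,\dd s\Bigr\}.
\]
Under $\rho^f_T\,\PP_r$, the process $\Psi_fR$ has law $\PP_r$ on $[0,f(T)]$. Its functionals $H$ and $S$ at time $f(t)$ equal $H_t$ and $\int_0^tf'(s)^2R_s^2\,\dd s$, respectively.
\end{Lem}

\pf Write $R=|G|$ with a planar Wiener process $G$. By It\^o's formula, $\rho^f$ is the Girsanov density that gives $G$ the drift $c(t)G_t$. Then $\sqrt{f'}\,G$ is a planar Wiener process run by the clock $f$. The last statement is a substitution.
\proofend

In particular, $\rho^f_t=\ell^\lambda_t$ for $f=f_\lambda$, where $f_\lambda(t):=\int_0^t\ee^{2\lambda s}\,\dd s$.

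The last lemma belongs to the general theory \cite{Dyn,Lau}. We include its proof for convenience. Each $Z\in\{U,V,V^\circ\}$ is a Markov process with transition densities under $\PP$; for $U$, note that the increments of $(\Theta,A)$ are non-degenerate normal given $R$. So for $t<T$ the law of $(Z_t,Z_T)$ has a density $k_{t,T}$ with respect to the product of its marginals.

\begin{Lem}\label{tail}
{\rm(i)} If $\QQ\in\cM(Z)$, then the regular conditional law $\QQ(\,\cdot\mid\cT)(w)$ belongs to $\cM_0(Z)$ for $\QQ$-almost every path $w$.

{\rm(ii)} If $\QQ\in\cM_0(Z)$ and $t>0$, then $k_{t,n}(z,Z_n(w))\to h_t(z)$ as $n\to\infty$, for $(\PP\circ Z_t^{-1})\otimes\QQ$-almost all $(z,w)$.
\end{Lem}

\pf For $F\in\cF_t$ and $t<T$ we have
\begin{equation}\label{back}
\QQ(F\mid\cG_T)=\EE\bigl[\one_Fk_{t,T}(Z_t,z)\bigr]\big|_{z=Z_T}=:k_T(F).
\end{equation}
For $\PP$ this is the Markov property. It carries over to $\QQ$ because the density on $\cF_{T'}$ is $\sigma(Z_s:T\leq s\leq T')$-measurable for every $T'>T$. Conversely, a law satisfying \eqref{back} for all integers $t<T$ is compatible, as one sees by taking expectations and using the Markov property.

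Since $\cT\subset\cG_T$, and $\cF_t$, $\cG_T$ are countably generated, almost every conditional law inherits \eqref{back} for integer times. Under any compatible law, $\limsup_nk_n(F)$ is a version of the conditional probability of $F$ given $\cT$. This variable is $\cT$-measurable, hence constant under almost every conditional law. Letting $F$ run through a countable generating algebra, we see that $\cT$ is independent of itself under these laws. This proves (i).

By \eqref{back}, $k_{t,n}(z,Z_n(w))$ is the density, on the product of the Borel sets with $\cG_n$, of the $\QQ$-law of $(Z_t(w),w)$ with respect to $(\PP\circ Z_t^{-1})\otimes\QQ$. So it is a reverse martingale and converges almost surely and in $L^1$. The integral of the limit over $z\in E$ is $\QQ(Z_t\in E\mid\cT)=\QQ(Z_t\in E)$. This proves (ii).
\proofend

\section{Existence of pinned laws and recovery of parameters}\label{exist}

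By \eqref{lik}, the MLE of \cite{BP} reads in our parameters
\begin{equation}\label{MLE}
\begin{bmatrix}\widehat\nu_T\\-\widehat\lambda_T\end{bmatrix}
=\bC_T^{-1}\begin{bmatrix}\log(R_T/r_0)\\ \frac12(R_T^2-r_0^2)-T\end{bmatrix},\qquad
\begin{bmatrix}\widehat\mu_T\\ \widehat\omega_T\end{bmatrix}
=\bC_T^{-1}\begin{bmatrix}\Theta_T\\A_T\end{bmatrix}.
\end{equation}
Its strong consistency for $\nu,\lambda>0$ is part of \cite[Theorem 4.1]{BP}. We need the boundary cases as well.

\begin{Lem}\label{cons}
If $\nu,\lambda\geq0$, then $\PP_{\nu,\lambda,\mu,\omega}$-almost surely $H_T\to\infty$, $\bC_T^{-1}\to0$, and the MLE converges to the true parameter.
\end{Lem}

\pf The errors of both vectors in \eqref{MLE} have the form
\begin{equation}\label{error}
\Bigl(1-\frac{T^2}{H_TS_T}\Bigr)^{-1}
\Bigl(\frac{M'_T}{H_T}-\frac{T}{H_T}\frac{M''_T}{S_T},\ \ \frac{M''_T}{S_T}-\frac{T}{S_T}\frac{M'_T}{H_T}\Bigr),
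\end{equation}
where $M'$ and $M''$ are continuous local martingales with brackets $H$ and $S$.

Let $\lambda>0$. By the ergodic theorem \cite[Theorem 2.4]{BP}, with a truncation if $\nu=0$, $S_T/T$ has a limit in $(0,\infty)$ and $H_T/T$ has a limit in $(0,\infty]$. The product of the limits exceeds $1$ by Jensen's inequality. The claims follow from the strong law for local martingales.

Let $\lambda=0$. Then $R_t=r_0\exp\{W'_{H_t}+\nu H_t\}$ with a Wiener process $W'$. Thus $T=r_0^2\int_0^{H_T}\ee^{2W'_u+2\nu u}\,\dd u$, and $\liminf H_T/\log T>0$. The expectation of $\ee^{-s^2S_T/2}$ is at most $1/\cosh(sT)$, see \cite[Chapter XI, \S1]{RY}. Hence $\{S_T\leq\ve T^2\}$ has probability at most $2\ee^{-1/(2\ve)}$. The Borel--Cantelli lemma along $T=2^n$ gives $T^2/S_T=O(\sqrt{\log T})$, so $T^2/(H_TS_T)\to0$. By the law of the iterated logarithm,
\[
\frac{TM''_T}{H_TS_T}=O\bigl((\log T)^{-3/4}(\log\log T)^{1/2}\bigr).
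\]
The remaining terms tend to zero by the strong law.
\proofend

Let $\theta(x,u)$ be the Hartman--Watson function \eqref{theta}, with $\theta(x,u)=0$ for $u\leq0$.

\begin{Pro}\label{pin}
Let $\lambda\geq0$, $\gamma,\eta>0$ and $\omega,\phi\in\RR$. There is a law $\QQ_{\lambda,\gamma,\eta,\omega,\phi}\in\cM(U)$ whose density on $\cF_t$ vanishes if $H_t\geq\eta$ and otherwise equals
\begin{equation}\label{pinned}
\ell^\lambda_t\,\ee^{-\gamma^2f_\lambda(t)/2}\,\frac{\theta(\gamma\ee^{\lambda t}R_t,\eta-H_t)}{\theta(\gamma r_0,\eta)}\ \times\
\ee^{\omega A_t-\omega^2S_t/2}\,\frac{\fn_{\eta-H_t}(\phi-\Theta_t+\omega t)}{\fn_\eta(\phi)}.
\end{equation}
The part before $\times$ is the density of its $R$-marginal $\QQ_{\lambda,\gamma,\eta}$. Given $R$, the process $\Theta_t-\omega t$ is a Brownian bridge from $0$ to $\phi$ of length $\eta$, run by the clock $H_t$. Almost surely, as $t\to\infty$,
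\begin{equation}\label{limits}
R_t\sim\gamma\,\frac{\sinh\lambda t}{\lambda},\qquad H_t\to\eta,\qquad \Theta_t-\omega t\to\phi,
\end{equation}
where $\lambda^{-1}\sinh\lambda t$ means $t$ if $\lambda=0$.
\end{Pro}

\pf First let $\lambda=0$. By Lemma \ref{HW} (iii), the part before $\times$ is a martingale with mean one. Under the resulting law, $H_t<\eta$ for all $t$. By Lemma \ref{HW} (ii), for $\delta>0$ the event $\{H_t\leq\eta-\delta\}$ has probability at most $C_\delta\ee^{-\gamma^2t/2}$. Hence $H_t\to\eta$.

By Lemma \ref{HW} (i), the density on $\cF_n$ is at most $C(1+R_n)^2$ times $\ee^{-\gamma^2n/2}I_0(\gamma R_n)/I_0(\gamma r_0)$. The latter is the density of the modulus of a planar Wiener process with a drift of length $\gamma$ in a random direction. By the Cauchy--Schwarz inequality and the Gaussian maximal inequality,
\[
\QQ_{0,\gamma,\eta}\Bigl(\sup_{t\leq n}|R_t-\gamma t|>r_0+n^{2/3}\Bigr)\leq Cn^2\exp\{-n^{1/3}/8\}.
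\]
So $R_t\sim\gamma t$. For $\lambda>0$, let $\QQ_{\lambda,\gamma,\eta}$ be the image of $\QQ_{0,\gamma,\eta}$ under $\Psi_{f_\lambda}^{-1}$. Lemma \ref{change} gives its density and the first two limits.

Now condition on $R$. The factor $\ee^{\omega A_t-\omega^2S_t/2}$ makes $\Theta_t-\omega t$ a Wiener process run by the clock $H_t$. The last factor in \eqref{pinned} turns this process into the bridge.
\proofend

Let $E$ be the disjoint union of
\[
E_1:=\{(\nu,\lambda,\mu,\omega)\in\RR_+^2\times\RR^2\},\qquad
E_2:=\{(\lambda,\gamma,\eta,\omega,\phi)\in\RR_+\times\RR_{++}^2\times\RR^2\}.
\]
We write $\QQ_\xi$ for the Heston law if $\xi\in E_1$ and for the pinned law if $\xi\in E_2$. Define an $E$-valued variable $\Xi$ as follows. On $\{H_\infty=\infty\}$ it is the limit of the MLE. On $\{H_\infty<\infty\}$ we put $\lambda:=\lim t^{-1}\log R_t$ and $\omega:=\lim\Theta_t/t$, and read off $\gamma,\eta,\phi$ from \eqref{limits}. Where this does not produce a point of $E$, we assign a fixed value. Then $\Xi$ is $\cT$-measurable, and
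\begin{equation}\label{Xi}
\QQ_\xi(\Xi=\xi)=1,\qquad\xi\in E.
\end{equation}

\section{Compatible laws: Bessel case}\label{bessel}

We begin with $V^\circ=(R,H)$, whose transition density is explicit.

\begin{Pro}\label{B}
Every $\QQ\in\cM_0(V^\circ)$ equals $\PP_{\nu,0}$ for some $\nu\geq0$, or $\QQ_{0,\gamma,\eta}$ for some $\gamma,\eta>0$.
\end{Pro}

\pf By Lemma \ref{smooth}, the density is $g(t,R_t,H_t)$ for a smooth solution $g$ of $\cL g=0$. Fix a path for which Lemma \ref{tail} (ii) holds for all rational $t$ and almost all $(r,H)$. Along this path put
\[
\gamma_n:=\frac{R_n}{n},\qquad\eta:=\lim_nH_n\in(0,\infty],\qquad
G_n(r,H):=\frac{\theta(\gamma_nr,H_n-H)}{\theta(\gamma_nr_0,H_n)}.
\]
By \eqref{joint},
\[
k_{t,n}\bigl((r,H),V_n^\circ\bigr)=\frac n{n-t}\exp\Bigl\{\frac{r_0^2}{2n}-\frac{r^2}{2(n-t)}-\frac{\gamma_n^2}2\frac{nt}{n-t}\Bigr\}\,G_n\Bigl(\frac{nr}{n-t},H\Bigr).
\]
Dilations by factors tending to $1$ do not affect local convergence in Lebesgue measure. Therefore, in this sense,
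\[
\exp\Bigl\{-\frac{\gamma_n^2}2\frac{nt}{n-t}\Bigr\}G_n\to g(t,\cdot,\cdot)\qquad\text{for rational }t>0.
\]
Compare $t=1$ with $t=2$. If $\gamma_n\to\infty$ along a subsequence, then $g(2,\cdot,\cdot)=0$, which is impossible. So we may assume $\gamma_n\to\gamma\in\RR_+$. Then $g=\ee^{-\gamma^2t/2}g_0(r,H)$ with $g_0=\lim G_n$.

If $\gamma>0$ and $\eta<\infty$, the continuity of $\theta$ gives $\QQ=\QQ_{0,\gamma,\eta}$.

If $\gamma>0$ and $\eta=\infty$, Lemma \ref{HW} (ii) gives $g_0=K_0(\gamma r)/K_0(\gamma r_0)$. But $\EE K_0(\gamma R_t)\leq t^{-1}\int_0^\infty rK_0(\gamma r)\,\dd r\to0$, which contradicts $\EE g(t,R_t,H_t)=1$.

If $\gamma=0$, then $u(x,H):=g_0(r_0\ee^x,H)$ is a non-negative solution of $\partial_Hu+\frac12\partial_x^2u=0$ on $\RR\times\RR_{++}$. Widder's theorem \cite{Wid} states that every such solution equals $\int_\RR\ee^{\nu x-\nu^2H/2}\,m(\dd\nu)$ for a measure $m$. Hence
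\[
1=\int_\RR\EE\bigl[(R_t/r_0)^\nu\ee^{-\nu^2H_t/2}\bigr]\,m(\dd\nu),\qquad t>0.
\]
The expectation is $1$ for $\nu\geq0$. For $\nu<0$ it is the probability that a Bessel process of index $\nu$ has not reached $0$ by time $t$, see \cite[(2.3)]{MY}, and this is strictly decreasing in $t$. So $m$ is a probability measure on $\RR_+$, and $\QQ=\int\PP_{\nu,0}\,m(\dd\nu)$. Under $\PP_{\nu,0}$ we have $H_t^{-1}\log R_t\to\nu$. Since $\cT$ is trivial, $m$ is a point mass.
\proofend

\section{Compatible laws: CIR case}\label{cir}

We now add the statistic $S$ and show that it can only enter exponentially. Nothing is known in advance about the long-time behaviour of $R$ under $\QQ$, so the argument must allow arbitrarily fast growth or decay. In the transient cases we compensate a change of the statistic by modifying a remote piece of the path. This idea is familiar from the theory of canonical Gibbs measures \cite{Geo}.

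\begin{Pro}\label{sep}
If $\QQ\in\cM_0(V)$, then $h=\ee^{-qS}g(t,r,H)$ on $D$, for some $q\in\RR$ and some continuous $g$ on $\RR_{++}^3$.
\end{Pro}

\pf Since $\cT$ is trivial, one of the following holds $\QQ$-almost surely: $R$ visits a fixed compact set $K\subset\RR_{++}$ at arbitrarily large times; $R_t\to\infty$; $R_t\to0$. By Lemma \ref{smooth} (i), the same alternative holds $\QQ^v$-almost surely for almost every $v\in D$ with $h(v)>0$.

Fix a smooth $\psi$ with compact support in $(0,1)$, $0\leq\psi\leq1$ and $\int\psi=1/2$. Put $\psi_n:=\psi(\cdot-n)$.

\smallskip
\emph{Case 1: $R$ keeps visiting $K$.} Here we adapt the argument of \cite{KT}. Let $\zeta\in\cC$, and let $\tau$ be the hitting time of $K$. Take $v=(r,z)$ with $v-\zeta\in D$, $h(v)>0$ and $\QQ^v(\tau<\infty)=1$. By optional stopping and Lemma \ref{smooth} (iii),
\begin{align*}
h(v-\zeta)&\geq\EE_r[h(R_\tau,z-\zeta+\Sigma_\tau);\tau<\infty]\\
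&\geq C^{-1}\EE_r[h(R_\tau,z+\Sigma_\tau);\tau<\infty]=C^{-1}h(v).
\end{align*}
By continuity, $h(\cdot+\zeta)\leq Ch$ on all of $D$. Thus $h(R_t,\Sigma_t+\zeta)/h(R_t,\Sigma_t)$, $t>0$, is a bounded $\QQ$-martingale. Its limit is $\cT$-measurable, hence a constant $c(\zeta)$, and so $h(\cdot+\zeta)=c(\zeta)h$. By continuity this identity extends to $\zeta=xe_S$, $x\geq0$. The function $x\mapsto c(xe_S)$ is continuous, multiplicative and equal to $1$ at $0$. Therefore it is $\ee^{-qx}$.

\smallskip
\emph{Case 2: $R_t\to\infty$.} Put
\[
y_n:=2\int\psi_nR_s\,\dd s,\qquad \chi_n:=\frac1{y_n}\int\psi_n''R_s\,\dd s.
\]
Pass to a subsequence along which $\chi_n$ converges in law under $\QQ$ to a variable $\chi$ in $[-\infty,\infty]$. For $x\neq0$ let $c(x)\in[0,\infty]$ be the expectation of $\ee^{x\chi}$. The variable $\chi_n$ is $\cG_n$-measurable, and $\EE_\QQ[G\mid\cG_n]\to\EE_\QQ G$ in $L^1$ for every bounded $G$. Truncating both factors, we obtain
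\begin{equation}\label{indep}
\liminf_n\EE_\QQ[G_n\ee^{x\chi_n}]\geq c(x)\,\EE_\QQ G\qquad\text{whenever }0\leq G_n\to G\text{ a.s.}
\end{equation}

Consider the shifted path $R+\ve\psi_n$. The shift replaces $y_n$ by $y_n^\ve:=y_n+2\ve\int\psi^2$, and it changes $\Sigma_{n+1}$ by
\[
\Delta_\ve:=\Bigl(0,\ \delta_\ve,\ \ve y_n+\ve^2\!\int\psi^2\Bigr),\qquad
\delta_\ve:=\int\bigl((R_s+\ve\psi_n)^{-2}-R_s^{-2}\bigr)\dd s.
\]
By \eqref{wiener} and the Cameron--Martin formula, $\EE F(R)\geq\EE[F(R+\ve\psi_n)J_\ve]$ for functionals $F\geq0$ of the path up to time $n+1$, where
\[
J_\ve:=\one\{R+\ve\psi_n>0\}\exp\Bigl\{\ve y_n\chi_n-\frac{\ve^2}2\int\psi'^2+\frac{\delta_\ve}8\Bigr\}.
\]
This holds for any starting point and any starting time before $n$.

Fix $t>0$ and let $n>t$. Let $k\geq0$ be continuous with compact support in $D_t$, extended by zero. Let $m$ be a continuous probability density with compact support in $\RR$. For $v=(r,z)\in D_t$, let $\EE_{t,r}$ refer to the Bessel process started at $r$ at time $t$, and put
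\[
v\oplus R:=\Bigl(R_{n+1},\ z+\int_t^{n+1}(1,R_s^{-2},R_s^2)\,\dd s\Bigr).
\]
Since $\int y_nm(\ve y_n)\,\dd\ve=1$, \eqref{mean} yields
\begin{align*}
\int_{D_t}kh\,\dd v
&=\int_\RR\int_{D_t}k(v)\,\EE_{t,r}\bigl[y_nm(\ve y_n)\,h(v\oplus R)\bigr]\,\dd v\,\dd\ve\\
&\geq\int_\RR\int_{D_t}k(v)\,\EE_{t,r}\bigl[y_n^\ve m(\ve y_n^\ve)J_\ve\,h((v+\Delta_\ve)\oplus R)\bigr]\,\dd v\,\dd\ve\\
&\geq\int_{D_t}\EE_{t,r}\Bigl[h(v\oplus R)\int_\RR k(v-\Delta_\ve)\,y_n^\ve m(\ve y_n^\ve)J_\ve\,\dd\ve\Bigr]\dd v.
\end{align*}
In the last step we translated the $(H,S)$-coordinates of $v$, for fixed $r$, $\ve$ and path, and then restricted the new variable to $D_t$.

Substitute $\ve=x/y_n$ and write $v_t:=(R_t,\Sigma_t)$. The last line equals $\int\EE_\QQ[G_n(x)\ee^{x\chi_n}]\,\dd x$ with
\[
G_n(x):=\frac{k(v_t-\Delta_\ve)}{p(r_0,v_t)}\,\frac{y_n^\ve}{y_n}\,m(\ve y_n^\ve)\,J_\ve\,\ee^{-x\chi_n}.
\]
We have $y_n\geq\min_{[n,n+1]}R\to\infty$. Hence, almost surely, $\ve\to0$, $\Delta_\ve\to xe_S$, $y_n^\ve/y_n\to1$ and $J_\ve\ee^{-x\chi_n}\to1$. Fatou's lemma and \eqref{indep} give
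\[
\int_{D_t}kh\,\dd v\geq\int_\RR m(x)\,c(x)\int_{D_t}k(v-xe_S)h(v)\,\dd v\,\dd x.
\]
The factor multiplying $m(x)$ is lower semicontinuous in $x\neq0$. Let $m$, and then $k$, approach point masses. We obtain
\begin{equation}\label{ineq}
h(v)\geq c(x)\,h(v+xe_S)\qquad\text{if }x\neq0\text{ and }v,\,v+xe_S\in D,
\end{equation}
with the convention $\infty\cdot0=0$. Apply this with $x$ and $-x$ to two nearby points at which $h>0$. Then $c(\pm x)<\infty$, so $\chi$ is finite, and $c(x)c(-x)\leq1$. By the equality case of the Cauchy--Schwarz inequality, $\chi$ is a constant $q$. Now \eqref{ineq}, used for both signs of $x$, gives $h(v+xe_S)=\ee^{-qx}h(v)$.

\smallskip
\emph{Case 3: $R_t\to0$.} We show that this cannot happen. First we prove that $h$ does not depend on $t$. For $|x|<1/2$, apply Lemma \ref{change} with $T=n+1$ and $f'=1+2x\psi_n$. The transformation keeps the terminal value of $R$ and changes that of $\Sigma$ by
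\[
\Delta_n:=\Bigl(x,\ 0,\ \int_n^{n+1}(f'^2-1)R_s^2\,\dd s\Bigr).
\]
Its density is $\rho_n:=\exp\{-\frac12\int_n^{n+1}(c'+c^2)R_s^2\,\dd s\}$ with $c=-f''/(2f')$. On $\{R_t\to0\}$ we have $\Delta_n\to xe_t$ and $\rho_n\to1$. Let $k\geq0$ be continuous with compact support in $D$. By \eqref{mean} and a translation as in Case 2,
\begin{align*}
\int_Dkh\,\dd v&=\int_Dk(v)\,\EE_r\bigl[\rho_n\,h(R_{n+1},z+\Sigma_{n+1}+\Delta_n)\bigr]\dd v\\
&\geq\int_{\{h>0\}}h(v)\,\EE_{\QQ^v}\bigl[\rho_n\,k(v-\Delta_n)\bigr]\dd v.
\end{align*}
Fatou's lemma gives $h(v)\geq h(v+xe_t)$ whenever both points lie in $D$. Since $x$ may have either sign, $h$ is a function of $(r,H,S)$ alone.

We may therefore use $S$ as time. The limit $s_*:=S_\infty\in(0,\infty]$ is $\QQ$-almost surely constant. Define $\widehat R$ by $\widehat R_{S_t}:=R_t^2/2$. Under $\PP$ we have $\dd(R_t^2/2)=R_t\,\dd W_t+\dd t$, so $\widehat R$ is a two-dimensional Bessel process, and its clock is $\widehat H_{S_t}=4H_t$. For $s<s_*$, the time at which $S$ reaches $s$ is finite under both $\PP$ and $\QQ$. By optional stopping, the $\QQ$-law of $\widehat R$ on $[0,s]$ has a density that depends only on $(s,\widehat R_s,\widehat H_s)$.

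Put $f(s):=s/(1-s/s_*)$ for $0\leq s<s_*$, and $\check R:=\Psi_f\widehat R$. For this $f$ we have $c'+c^2=0$, so $\rho^f$ depends only on time and position. By Lemma \ref{change}, the $\QQ$-law of $\check R$ is compatible with $V^\circ$, for the initial value $r_0^2/2$. If $F$ is a tail event of $(\check R,\check H)$, then, within $\{S_\infty=s_*\}$, $F\cap\{S_n<s\}\in\cG_n$ for all $n$ and $s<s_*$. Letting $s\uparrow s_*$ we get $F\in\cT$, so $F$ is trivial. Moreover $\check H_\infty=4H_\infty=\infty$. By Proposition \ref{B}, $\check R$ is a Bessel process of some index $\nu\geq0$.

If $s_*=\infty$, then $\check R=\widehat R$ tends to $0$, which such a process does not do. If $s_*<\infty$, then the total elapsed time is
\[
\infty=\int_0^{s_*}\frac{\dd s}{2\widehat R_s}=\int_0^\infty\frac{\dd u}{2(1+u/s_*)\check R_u}.
\]
Comparison with the two-dimensional Bessel process started at $0$ gives $\EE_\QQ[1/\check R_u]\leq Cu^{-1/2}$. So the last integral is finite almost surely, a contradiction.
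\proofend

\begin{Thm}\label{radial}
Every $\QQ\in\cM_0(V)$ equals $\PP_{\nu,\lambda}$ with $\nu,\lambda\geq0$, or $\QQ_{\lambda,\gamma,\eta}$ with $\lambda\geq0$ and $\gamma,\eta>0$.
\end{Thm}

\pf First we show that $q\geq0$ in Proposition \ref{sep}. Suppose $q<0$, and choose $T>2$ with $\pi^2/(T-2)^2<-2q$. The function $g(T,\cdot,\cdot)$ is bounded away from zero on some relatively compact open set $O\subset\RR_{++}^2$. By \eqref{wiener},
\[
I:=\int\ee^{-qS_T}\,\one\{R>0\text{ on }[0,T],\ (R_T,H_T)\in O\}\,\dd\WW_{r_0}<\infty.
\]
Let $\varphi(s):=\sin(\pi(s-1)/(T-2))$ on $[1,T-1]$ and $\varphi:=0$ elsewhere. Let $F$ be the set of positive paths on $[0,T]$ with $(R_T,H_1+H_T-H_{T-1})\in O$. Then $\WW_{r_0}(F)>0$. On $F$, the pair $(R_T,H_T)$ of the path $R+M\varphi$ lies in $O$ for all large $M$, by dominated convergence. The Cameron--Martin formula and Fatou's lemma give
\[
I\geq\int_F\liminf_{M\to\infty}\exp\Bigl\{M^2\!\int\bigl(-q\varphi^2-\tfrac12\varphi'^2\bigr)\dd s-M\!\int\varphi'\,\dd R\Bigr\}\,\dd\WW_{r_0}=\infty,
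\]
a contradiction.

So $q=\lambda^2/2$ with $\lambda\geq0$, and $h(R_t,\Sigma_t)/\ell_t^\lambda$ depends only on $(t,R_t,H_t)$. Since $f_\lambda$ maps $\RR_+$ onto itself, Lemma \ref{change} shows that the image of $\QQ$ under $\Psi_{f_\lambda}$ belongs to $\cM_0(V^\circ)$. Apply Proposition \ref{B} and transform back. This gives the first part of \eqref{lik} or of \eqref{pinned}.
\proofend

\section{Compatible laws: Heston case}\label{heston}

\begin{Thm}\label{main}
A law $\QQ$ belongs to $\cM(U)$ if and only if
\[
\QQ=\int_E\QQ_\xi\,\Pi(\dd\xi)
\]
for a probability measure $\Pi$ on $E$. This measure is unique and equals the $\QQ$-law of $\Xi$, and $\QQ(\,\cdot\mid\cT)=\QQ_\Xi$ almost surely. The extreme points of $\cM(U)$ are exactly the Heston laws with $a\geq\sigma_1^2/2$ and $b\geq0$, and the pinned laws \eqref{pinned}. They are also exactly the compatible laws under which $\cT$ is trivial.
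\end{Thm}

\pf First let $\QQ\in\cM_0(U)$, and put $N:=(\Theta,A)^\top$. Under $\PP$, given $R$, the process $N$ is centred Gaussian with independent increments, and $N_t$ has covariance $\bC_t$. Integrating $N_t$ out of $h_t(U_t)$ leaves a function of $V_t$. So the $R$-marginal of $\QQ$ belongs to $\cM_0(V)$ and is given by Theorem \ref{radial}.

Put $\mathcal H_n:=\sigma(R_s:s\geq0)\vee\sigma(N_s:s\geq n)$. As in the proof of \eqref{back}, the conditional law of $(N_t)_{t\leq n}$ given $\mathcal H_n$ is the same under $\QQ$ as under $\PP$. It is Gaussian, with mean and covariance
\[
\bC_t\bC_n^{-1}N_n\qquad\text{and}\qquad \bC_s-\bC_s\bC_n^{-1}\bC_t,\qquad s\leq t\leq n.
\]
By reverse martingale convergence, its finite-dimensional distributions converge weakly, $\QQ$-almost surely, to those given $\bigcap_n\mathcal H_n$. The means of weakly convergent Gaussian laws converge, and $\bC_1$ is invertible. Hence $\bC_n^{-1}N_n$ converges. The limit is $\cT$-measurable, so it is a constant $(\mu,\omega)^\top$. Consequently, under $\QQ$ and given $R$, the process $N$ is Gaussian with mean $\bC_t(\mu,\omega)^\top$ and covariance $\bC_s-\bC_s\boldsymbol G\bC_t$, where $\boldsymbol G:=\lim\bC_n^{-1}$.

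If the marginal is $\PP_{\nu,\lambda}$, then $\boldsymbol G=0$ by Lemma \ref{cons}, and $\QQ=\PP_{\nu,\lambda,\mu,\omega}$.

If the marginal is $\QQ_{\lambda,\gamma,\eta}$, then $H_n\to\eta$ and $S_n/n^2\to\infty$, so $\boldsymbol G=\operatorname{diag}(1/\eta,0)$. Given $R$, the process $\Theta_t-\omega t$ then has mean $\mu H_t$ and covariance $H_s-H_sH_t/\eta$. This is the bridge of Proposition \ref{pin} with $\phi=\mu\eta$. Since $A=\int R^2\,\dd\Theta$, we get $\QQ=\QQ_{\lambda,\gamma,\eta,\omega,\phi}$.

Now let $\QQ\in\cM(U)$. By Lemma \ref{tail} (i) and what we have just proved, almost every $\QQ(\,\cdot\mid\cT)(w)$ equals some $\QQ_\xi$. Under this conditional law $\Xi=\Xi(w)$ almost surely, so $\xi=\Xi(w)$ by \eqref{Xi}. This gives the representation. Conversely, every mixture is compatible by Fubini's theorem, and by \eqref{Xi} its mixing measure is the law of $\Xi$. Thus $\Pi\mapsto\QQ$ is an affine bijection, and extreme points correspond to point masses. Finally, $\cT$ is trivial if and only if $\QQ_\Xi$ is almost surely constant.
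\proofend

\begin{Cor}\label{deF}
For a law $\QQ$, the following are equivalent:
\begin{enumerate}
\item[\rm(i)] $\QQ$ is a mixture of Heston laws with $a\geq\sigma_1^2/2$ and $b\geq0$;
\item[\rm(ii)] $\QQ\in\cM(U)$ and $\int_0^\infty\dd s/Y_s=\infty$ almost surely;
\item[\rm(iii)] $\QQ\in\cM(U)$ and $\liminf_{t\to\infty}Y_t/t^2=0$ almost surely.
\end{enumerate}
In this case the MLE converges almost surely, and the law of its limit is the mixing measure.
\end{Cor}

\pf For $\xi\in E_1$, both path properties hold $\QQ_\xi$-almost surely. The first follows from Lemma \ref{cons}. The second follows from Fatou's lemma, because $Y_t$ has mean at most $y_0+at$. For $\xi\in E_2$, both fail almost surely by \eqref{limits}. So each of (ii) and (iii) says that $\Pi(E_2)=0$.
\proofend

\begin{Cor}\label{super}
Let $a\geq\sigma_1^2/2$ and $b<0$. The Heston law is the mixture of the pinned laws $\QQ_{|b|/2,\gamma,\eta,\omega,\phi}$ in which $(\gamma,\eta,\phi)$ has the density
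\[
\frac{\gamma}{|b|}\Bigl(\frac{\gamma}{|b|r_0}\Bigr)^{\nu}
\exp\Bigl\{-\frac{\nu^2\eta}2-\frac{|b|r_0^2}2-\frac{\gamma^2}{2|b|}\Bigr\}\,\theta(\gamma r_0,\eta)\,\fn_\eta(\phi-\mu\eta).
\]
Up to null sets, $\cT$ is generated by $\int_0^\infty\dd s/Y_s$ and the almost sure limits of the MLEs of $a$ and $\alpha$.
\end{Cor}

\pf Here $\lambda=b/2$ and $f_\lambda(\infty)=1/|b|$. By \eqref{lik} and Lemma \ref{change}, $\widetilde R:=\Psi_{f_\lambda}R$ is a Bessel process of index $\nu$ on $[0,1/|b|)$. Hence $\ee^{\lambda t}R_t\to\widetilde R_{1/|b|}$ and $H_t\to\widetilde H_{1/|b|}$. So $\Xi=(|b|/2,\gamma,\eta,\omega,\phi)$ with
\[
\gamma=|b|\widetilde R_{1/|b|},\qquad\eta=\widetilde H_{1/|b|},\qquad\phi=\mu\eta+\int_0^\infty\frac{\dd B_s}{R_s}.
\]
The density follows from \eqref{lik}, \eqref{joint} and the independence of $B$ and $R$.

Since $S_T$ grows exponentially, the first coordinate of \eqref{error} tends to $M'_\infty/\eta$. For $\widehat\nu_T$ we have $M'_T=\log(\ee^{\lambda T}R_T/r_0)-\nu H_T$, and for $\widehat\mu_T$ we have $M'_T=\int_0^T\dd B_s/R_s$. Therefore
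\[
\widehat\nu_T\to\frac1\eta\log\frac{\gamma}{|b|r_0},\qquad\widehat\mu_T\to\frac\phi\eta.
\]
Together with $\eta$, these limits determine $\Xi$, and $\Xi$ generates $\cT$ by Theorem \ref{main}.
\proofend

\begin{Rem}
Barczy and Pap \cite[Corollary 7.3]{BP} showed that the MLEs of $a$ and $\alpha$ are inconsistent for $b<0$. Corollary \ref{super} says that their limits and the total information $\int_0^\infty\dd s/Y_s$ carry all the randomness that persists in \eqref{stat}. For $b\geq0$, Theorem \ref{main} gives a zero--one law of Hewitt--Savage type. When comparing formulas, note that our time change identifies $\int_0^\infty\dd s/Y_s$ in law with $\int_0^{-1/b}\dd u/\widetilde{\mathcal Y}_u$, in the notation of \cite[Theorem 7.1]{BP}. The integrand is printed there as $\widetilde{\mathcal Y}_u$; we do not use that formula.
\end{Rem}

\begin{Rem}
The pinned laws with $\lambda=0$ form a regime between the critical and the supercritical one. Under them, \eqref{MLE} and \eqref{limits} give, almost surely,
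\[
\frac{Y_T}{T^2}\to\frac{\sigma_1^2\gamma^2}4,\qquad T\,\widehat b_T\to-3,\qquad\frac{\widehat a_T}{\log T}\to\frac{\sigma_1^2}{2\eta}.
\]
These laws are singular to every mixture of Heston laws. Averaging $\QQ_{0,\gamma,\eta}$ over $\eta$ with the density $\ee^{-\nu^2\eta/2}\theta(\gamma r_0,\eta)/I_\nu(\gamma r_0)$ gives the Bessel processes with drift of Watanabe \cite{Wat} and Pitman and Yor \cite{PY81}. Thus $\QQ_{0,\gamma,\eta}$ is such a process conditioned on its total clock. What Theorem \ref{main} adds is that the list is complete and that its members are extreme.
\end{Rem}

\begin{Rem}
Theorem \ref{main} can be read as an analogue of Widder's theorem. Every non-negative $\PP$-martingale $h_t(U_t)$ with mean one is a unique mixture of the martingales \eqref{lik} with $\nu,\lambda\geq0$ and \eqref{pinned}. The generator of $(t,U_t)$ commutes with translations in $t,H,S,\Theta,A$, but \eqref{pinned} is exponential only in $S$ and $A$. We have not treated laws under which $Y$ reaches zero, such as \eqref{SDE} with $a<\sigma_1^2/2$. They are not locally absolutely continuous with respect to $\PP$.
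\end{Rem}

\appendix
\bigskip
\noindent{\bf\Large Appendix}

\section{The Hartman--Watson function}

For $x,u>0$ let
\begin{equation}\label{theta}
\theta(x,u):=\frac{x\,\ee^{\pi^2/(2u)}}{\sqrt{2\pi^3u}}\int_0^\infty\ee^{-y^2/(2u)-x\cosh y}\sinh y\,\sin\frac{\pi y}u\,\dd y.
\end{equation}
We use two results of Yor \cite{Yor}; see also Matsumoto and Yor \cite[Section 2]{MY}. First, $\theta\geq0$ and $\int_0^\infty\ee^{-\nu^2u/2}\theta(x,u)\,\dd u=I_\nu(x)$ for $\nu\geq0$. Second,
\begin{equation}\label{joint}
\PP_r(R_t\in\dd y,\ H_t\in\dd u)=\frac yt\,\ee^{-(r^2+y^2)/(2t)}\,\theta\Bigl(\frac{ry}t,u\Bigr)\,\dd y\,\dd u.
\end{equation}

\begin{Lem}\label{HW}
{\rm(i)} The function $\theta$ is continuous on $\RR_{++}\times\RR$, and $\theta(x,u)\leq C(1+x)^2I_0(x)$.

{\rm(ii)} It is bounded on $\{u\geq\delta\}$ for each $\delta>0$. As $u\to\infty$, $\sqrt{2\pi u^3}\,\theta(x,u)\to K_0(x)$ locally uniformly in $x>0$.

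{\rm(iii)} For $r,t,\gamma>0$ and $\eta\in\RR$ we have $\EE_r\,\theta(\gamma R_t,\eta-H_t)=\ee^{\gamma^2t/2}\theta(\gamma r,\eta)$. Moreover, $\theta(x,u)>0$ for $u>0$.
\end{Lem}

\pf (i) By analytic continuation, $\int\ee^{\mp\ii s^2u}\theta(x,u)\,\dd u=I_{s(1\pm\ii)}(x)$ for $s>0$. Its modulus is at most $I_0(x)$. By the power series of $I_\nu$, it is also at most $I_0(x)(x/2)^s/|\Gamma(1+s\pm\ii s)|$. We have
\[
|\Gamma(1+s\pm\ii s)|\geq\frac{\Gamma(1+s)}{\sqrt{\cosh\pi s}}\geq\Bigl(\frac s\ee\Bigr)^s\ee^{-\pi s/2}.
\]
Hence the modulus is at most $I_0(x)\min\{1,(7x/s)^s\}$. The integral of this bound against $s\,\dd s$ is at most $C(1+x)^2I_0(x)$. Fourier inversion and dominated convergence give (i).

(ii) By \eqref{theta}, $\theta(x,u)\leq(2\pi^3u)^{-1/2}\ee^{\pi^2/(2u)}$. The limit is \cite[(2.11)]{MY}. It is locally uniform by dominated convergence in \eqref{theta}.

(iii) By (i), both sides are continuous in $\eta$. Their Laplace transforms in $\eta$ agree, by \eqref{joint} and Weber's integral
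\[
\int_0^\infty\frac yt\,\ee^{-(r^2+y^2)/(2t)}I_\nu\Bigl(\frac{ry}t\Bigr)I_\nu(\gamma y)\,\dd y=\ee^{\gamma^2t/2}I_\nu(\gamma r).
\]
By \eqref{joint} and Lemma \ref{smooth} (i), $\theta>0$ almost everywhere on $\RR_{++}^2$. The identity just proved then gives positivity everywhere.
\proofend

\end{document}
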